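# When does adaptivity help to certify thermal light?

Claude

*Autonomous unpublished manuscript*

## Abstract

Thermal light behaves as a wave when each mode holds many photons, and as a set of particles when photons are scarce. The cost of learning an $n$-mode Gaussian state is known to move smoothly between these limits, with heterodyne detection optimal among single-copy schemes throughout. We ask whether a fixed measurement is also optimal for *certification*. The task is to decide whether an unknown Gaussian state is the thermal state with $\nu$ photons per mode, $1/n\le\nu\le1$, or is $\varepsilon$-far from it in trace distance. The answer is no:

1. *Adaptive certification takes $\Theta(n/(\sqrt\nu\,\varepsilon^2))$ single copies.* An optimal protocol heterodynes some of the copies, uses the outcomes to set an interferometer, and counts photons on the rest.
2. *Non-adaptive certification takes $\Theta(n\min\{\sqrt n,1/\nu\}/\varepsilon^2)$ single copies*, even with randomized non-Gaussian measurements. Our lower bound loses a factor $n^{o(1)}$ when $\nu=n^{-1/2+o(1)}$.

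Adaptivity therefore gains only a constant factor at either end of the quantum-to-classical crossover, but an unbounded factor throughout its interior, reaching $n^{1/4-o(1)}$. The main ingredient is a new bound on the Fisher information of arbitrary measurements of thermal light.

## 1 Introduction

There are two standard ways to detect light. Heterodyne detection records a field amplitude in every mode, at the price of added vacuum noise. Photon counting adds no noise, but it commits the observer to one basis of modes.

Chen, Mele, Mele and Preskill [CMMP26] determined how well single-copy measurements can do for tomography. Suppose that an $n$-mode Gaussian state has covariance matrix at least $(\frac12+\nu)I$, with $1/n\le\nu\le1$. Learning it to trace distance $\varepsilon$ then takes $\Theta(n^2/(\nu\varepsilon^2))$ copies. The cold end, $\nu=1/n$, has the complexity of an $n$-level quantum particle. The warm end, $\nu=1$, has that of a classical Gaussian vector. Non-adaptive heterodyne detection is optimal over the whole range.

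An experimenter often needs much less than tomography, and only wants to know whether anything is present besides the thermal background. Here too the two ends suggest that adaptivity is useless. A classical observer sees each sample in full and has nothing to adapt. For an $n$-level particle, testing against the maximally mixed state takes $\Theta(n^{3/2}/\varepsilon^2)$ single copies with or without adaptivity [BCL20, CHLL22]. This leads to our question:

> *Can adaptivity help to certify light inside the crossover, although it helps neither for a particle nor for a classical wave?*

### 1.1 Background

Let $a_1,\dots,a_n$ be the annihilation operators and $\hat n$ the total photon number. For an $n\times n$ matrix $A$, put $\hat A=\sum_{ij}A_{ij}a_i^\dagger a_j$. The *occupation matrix* of a state $\sigma$ is
$$\gamma(\sigma)_{ij}=\operatorname{Tr}(\sigma a_j^\dagger a_i),\qquad\text{so that}\qquad \operatorname{Tr}(\sigma\hat A)=\operatorname{Tr}(A\gamma(\sigma)).$$
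When $A$ is Hermitian, $\hat A$ is measured by counting photons in the eigenbasis of $A$.

A Gaussian state is specified by its quadrature mean $\mu$ and covariance matrix $\Sigma$, with $\Sigma=I/2$ for the vacuum. Heterodyne detection returns a sample of $\mathcal N(\mu,\Sigma+I/2)$. In complex coordinates this is a vector $y\in\mathbb C^n$ with $\mathbb E\,yy^\dagger=\gamma+I$.

A Gaussian state is *passive* if it is a product of thermal states in some basis of modes. Such a state has the form
$$\det(I-\mathsf R)\bigoplus_{k\ge0}\mathsf R^{\otimes k}\big|_{\mathrm{Sym}^k(\mathbb C^n)},\qquad \gamma=\mathsf R(I-\mathsf R)^{-1},$$
for a *fugacity matrix* $0\le \mathsf R<I$. We write $\tau$ for the passive state with $\gamma=\nu I$.

A *tester* receives copies of an arbitrary $n$-mode Gaussian state $\rho$, which may be displaced or squeezed. With probability at least $2/3$, it must accept if $\rho=\tau$ and reject if $D_{\rm tr}(\rho,\tau)\ge\varepsilon$. We consider the least number of copies in three models, all allowing general POVMs:

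- $N_{\rm na}$: single-copy measurements chosen in advance, possibly from a shared random seed.
- $N_{\rm ad}$: single-copy measurements that may depend on earlier outcomes.
- $N_{\rm ent}$: one joint measurement of all copies.

### 1.2 Results

In all four theorems, $1/n\le\nu\le1$, $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$, where $n_0$ and $\varepsilon_0$ are universal constants.

**Theorem 1 (Adaptive certification).**
$$N_{\rm ad}=\Theta\!\left(\frac{n}{\sqrt\nu\,\varepsilon^2}\right).$$
*The upper bound uses one round of heterodyne detection, followed by one round of photon counting in a basis computed from the heterodyne outcomes.*

Without this step of feedback, one can do essentially no better than to use either detector alone.

**Theorem 2 (Non-adaptive certification).** *Let*
$$N_*=\frac n{\varepsilon^2}\min\Big\{\sqrt n,\ \frac1\nu\Big\}.$$
*Then $N_{\rm na}=O(N_*)$, by photon counting in a random basis or by heterodyne detection. For every $\eta>0$ there is $c_\eta>0$ such that $N_{\rm na}\ge c_\eta n^{-\eta}N_*$. If $n\nu^2\notin[n^{-\eta},n^\eta]$, then $N_{\rm na}\ge c_\eta N_*$.*

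For comparison, joint measurements remove the dependence on temperature.

**Theorem 3 (Entangled certification).** $N_{\rm ent}=\Theta(n/\varepsilon^2)$.

The hardest part is the lower bound in Theorem 2. It rests on the following property of all decompositions of thermal light into states of definite photon number.

**Theorem 4 (Overlap bound).** *Let $\rho$ be passive with $\gamma(\rho)\le2\nu I$, and put $\theta=n\nu^2$. Let $\sigma$ be a random state with $\mathbb E\sigma=\rho$, each realization of which has a definite total photon number. If $\sigma'$ is an independent copy of $\sigma$, then for every $\eta>0$,*
$$\mathbb E\big(\operatorname{Tr}\gamma(\sigma)\gamma(\sigma')\big)^2\le\Lambda\,(\theta+\theta^2),\qquad \Lambda=C_\eta n^\eta .$$
*If $\theta\notin[n^{-\eta},n^\eta]$, one may take $\Lambda=C_\eta$.*

For the Fock decomposition of $\tau$, the overlap counts coincidences between two independent photon patterns, and its second moment is of order $\theta+\theta^2$. Theorem 4 says that no other decomposition exceeds this by more than a factor $O(\Lambda)$.

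### 1.3 Discussion

The table lists the complexities in units of $1/\varepsilon^2$.

| Model | $\nu=1/n$ | $\nu=n^{-1/2}$ | $\nu=1$ |
|---|---|---|---|
| Non-adaptive | $n^{3/2}$ | $n^{3/2-o(1)}$ | $n$ |
| Adaptive | $n^{3/2}$ | $n^{5/4}$ | $n$ |
| Entangled | $n$ | $n$ | $n$ |

By Theorems 1 and 2, $N_{\rm na}/N_{\rm ad}\to\infty$ **if and only if** $n\nu\to\infty$ and $\nu\to0$. This is exactly the interior of the crossover of [CMMP26].

The mechanism is as follows. The occupation matrix can deviate from $\nu I$ in $n^2$ directions. Heterodyne detection sees all of them, each with a fraction about $\nu$ of the quantum Fisher information. Photon counting sees only $n$ of them, but sees these perfectly. An adaptive observer can use the first detector to guess the direction of the deviation, and the second to check the guess. The guess is far too noisy to serve as tomography, but a weak correlation with the truth is enough.

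A new scale also appears. Heating does not help a non-adaptive observer until $\nu\approx n^{-1/2}$, where two copies begin to have photons in a common mode.

### 1.4 Related works

**Gaussian states.** The crossover of [CMMP26] has been extended to blocks of copies and to nonuniform temperatures [Rub26a, Rub26b]. Those results concern tomography. Testing whether a state is Gaussian [GWM+25, IOP+26] and certifying pure photonic targets [AGKE15] are different tasks. We know of no earlier bounds for our problem across the crossover, beyond those implied by tomography. For fermionic Gaussian states near the maximally mixed state, [Fer26] finds that adaptivity improves single-copy testing by at most a constant factor.

**Finite-dimensional certification.** Mixedness testing takes $\Theta(n/\varepsilon^2)$ copies with joint measurements [OW15]. Our photon-counting and entangled testers are bosonic versions of those in [BCL20] and [BOW19]. The role of adaptivity in other tasks is studied in [SST26, Liu26].

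**Classical testing under constraints.** The closest conceptual precedent is [ACL+22]. Its lower bounds involve the Frobenius norm of an information matrix for non-interactive testing, and the geometric mean of its operator and trace norms for interactive testing. It also constructs a family of channels that separates the two models. Section 5 follows this division of norms. Two-stage estimation of a squared norm appears in local privacy [BRS23]. Our additional task is to bound the Frobenius norm over *all* quantum measurements. For this we use the Föllmer process [Leh13], a form of stochastic localization [Eld13].

### 1.5 Outlook

We do not know whether the factor $n^{o(1)}$ near $\nu=n^{-1/2}$ can be removed. It would also be interesting to treat reference states whose modes have different temperatures.

## 2 Technical summary

### 2.1 Three norms of the Fisher information

We perturb the fugacity matrix of $\tau$ by a Brownian motion. A successful tester must then have an acceptance probability with a large Laplacian. This Laplacian is controlled by the single-copy Fisher matrix $F$: through $\|F\|_{\rm op}\operatorname{Tr}F$ for adaptive testers, and through $\|F\|_F^2$ for non-adaptive ones. The first quantity is easily bounded by $O(n^2\nu^3)$. Theorem 4 bounds the second by about $n\nu^2+n^2\nu^4$, which is much smaller inside the crossover.

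### 2.2 Separating waves from particles

To prove Theorem 4, we heterodyne a fraction of $\sigma$ and let $b$ be the mean field of what remains. This splits $\gamma(\sigma)$ into a wave part $\mathbb E[bb^\dagger|\sigma]$ and a particle part of small Frobenius norm. It remains to bound the overlap $s=\langle b',b\rangle$ of two independent mean fields.

Consider the field of the first state along the direction $b'$. Its high moments are small because the average state is thermal. Its high cumulants, after a little smoothing, are controlled by the *square root* of a higher $L^p$ norm of $s$. If both the high moments and the high cumulants are small, then so is the mean, which is $s$. This gives a self-improving inequality for the norms of $s$.

## 3 Additional notations and preliminaries

Put $m=n\nu\ge1$ and $\theta=n\nu^2\ge1/n$. The positive constants $C,c$ may change between lines, and subscripts record what they depend on. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Inner products are conjugate-linear in the first argument.

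For $\phi\in(\mathbb C^n)^{\otimes j}$, let $a_\phi=\sum\overline{\phi_{i_1\dots i_j}}\,a_{i_1}\cdots a_{i_j}$. If $\rho$ is passive with $\gamma(\rho)\le2\nu I$ and $A$ is Hermitian, Wick's theorem gives
$$\operatorname{Var}_\rho(\hat A)\le6\nu\|A\|_F^2,\qquad \operatorname{Tr}(\rho\,a_\phi^\dagger a_\phi)\le j!(2\nu)^j|\phi|^2,\qquad \operatorname{Tr}(\rho\,\hat n^p)\le C_pm^p.\tag{1}$$

Let $u,v$ be independent random vectors, with independent copies $u',v'$. Cauchy–Schwarz for the matrices $\mathbb Euu^\dagger$ and $\mathbb Evv^\dagger$ gives
$$\mathbb E|\langle u,v\rangle|^2\le\|\langle u',u\rangle\|_2\,\|\langle v',v\rangle\|_2\le\|\langle u',u\rangle\|_2\;\mathbb E|v|^2.\tag{2}$$

## 4 Overlap bound for decompositions of thermal light

This section proves Theorem 4. Primes denote independent copies, and $\gamma=\gamma(\sigma)$. Let $k$ be the photon number of $\sigma$. By (1), $\|k\|_p\le C_pm$.

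### 4.1 Definitions

Given $\sigma$, let $Y_1\in\mathbb C^n$ be its heterodyne outcome. Let $Y_t$ be $tY_1$ plus an independent standard complex Brownian bridge. Let $\mathcal F_t$ be generated by $\sigma$ and the path up to time $t$. Define
$$h_t(y)=\operatorname{Tr}\big[\sigma\,e^{a_y^\dagger}(1-t)^{\hat n}e^{a_y}\big].$$
This is a polynomial in $y$ and $\bar y$. It is strictly positive for $t<1$, because $e^{a_y}$ is invertible on the space of at most $k$ photons.

Given $\sigma$, the path $Y$ has density $h_1(Y_1)$ with respect to standard complex Brownian motion. The coherent-state expansion of $(1-t)^{\hat n}$ gives $h_t(y)=\mathbb E_G\,h_1(y+\sqrt{1-t}\,G)$, with $G$ a standard complex Gaussian vector. The same identity holds for every derivative in $y$ and $\bar y$. Consequently the ratios
$$\frac{\partial^\alpha\bar\partial^\beta h_t}{h_t}(Y_t)=(1-t)^{-(|\alpha|+|\beta|)/2}\operatorname{Tr}\big(\sigma_t\,(a^\dagger)^\alpha a^\beta\big)\tag{3}$$
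are martingales on $[0,3/4]$. Here $\sigma_t$ is the state proportional to
$$(1-t)^{\hat n/2}e^{a_{Y_t}}\,\sigma\, e^{a_{Y_t}^\dagger}(1-t)^{\hat n/2}.$$
It has at most $k$ photons, and $\sigma_0=\sigma$. The ratios (3) are therefore bounded given $k$ and have all moments, which justifies the integrations below.

Evaluating at $Y_t$, define
$$B_j(t)=\frac{\bar\partial^{\otimes j}h_t}{h_t},\qquad \kappa_j(t)=\bar\partial^{\otimes j}\log h_t,\qquad (H_t)_{il}=\bar\partial_i\partial_l\log h_t,\qquad b_t=B_1(t).$$
Up to rescaling, these are the moments, cumulants, centered occupation matrix and mean field of $\sigma_t$. In particular $H_t\ge0$.

**Lemma 1.** *For $t\le3/4$ and every fixed tensor $\phi$,*
$$|B_j(t)|^2\le(4k)^j,\qquad \mathbb E|\langle\phi,B_j(t)\rangle|^2\le j!(2\nu)^j|\phi|^2.\tag{4}$$
*For $0\le t<t+\lambda\le3/4$,*
$$\mathbb E\big|\mathbb E[\kappa_j(t+\lambda)|\mathcal F_t]\big|^2\le C_j\,m\lambda^{-j},\qquad \mathbb E\big\|\mathbb E[H_{t+\lambda}|\mathcal F_t]\big\|_F^2\le Cm/\lambda.\tag{5}$$

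*Proof.* By (3) and Cauchy–Schwarz,
$$|\langle\phi,B_j(t)\rangle|^2\le(1-t)^{-j}\operatorname{Tr}(\sigma_ta_\phi^\dagger a_\phi).$$
The right side is at most $(4k)^j|\phi|^2$. It is also a martingale with mean $\operatorname{Tr}(\rho a_\phi^\dagger a_\phi)$. Together with (1), this proves (4).

Given $\mathcal F_t$ and $Y_1$, the vector $Y_{t+\lambda}$ equals a constant plus $\sqrt v\,G$. Here $G$ is a standard complex Gaussian vector and $v=\lambda(1-t-\lambda)/(1-t)\ge\lambda/4$. Gaussian integration by parts gives
$$\mathbb E[b_{t+\lambda}\otimes G^{\otimes(j-1)}|\mathcal F_t]=v^{(j-1)/2}\,\mathbb E[\kappa_j(t+\lambda)|\mathcal F_t],\qquad \mathbb E[b_{t+\lambda}G^\dagger|\mathcal F_t]=\sqrt v\,\mathbb E[H_{t+\lambda}|\mathcal F_t].$$
Since $\mathbb E|\langle\phi,G^{\otimes l}\rangle|^2\le l!|\phi|^2$, every scalar random variable $Z$ satisfies $|\mathbb E[ZG^{\otimes l}]|^2\le l!\,\mathbb E|Z|^2$. Apply this conditionally to each coordinate of $b_{t+\lambda}$, and use $\mathbb E|b_{t+\lambda}|^2\le Cm$. ∎

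### 4.2 Reduce the overlap to its wave part

Put $s_t=\langle b_t',b_t\rangle$. This is a martingale, and (4) gives $\mathbb E|s_t|^2\le C\theta$.

**Lemma 2.** $\mathbb E(\operatorname{Tr}\gamma\gamma')^2\le 3\,\mathbb E|s_{1/4}|^4+C(\theta+\theta^2)$.

*Proof.* By (3), $b_tb_t^\dagger+H_t$ is a martingale starting at $\gamma$. Hence $\gamma=\gamma_{\rm w}+\gamma_{\rm p}$, where
$$\gamma_{\rm w}=\mathbb E[b_{1/4}b_{1/4}^\dagger|\sigma]\ge0,\qquad\gamma_{\rm p}=\mathbb E[H_{1/4}|\sigma]\ge0.$$
We have $\operatorname{Tr}\gamma_{\rm p}\le k$, and $\mathbb E\|\gamma_{\rm p}\|_F^2\le Cm$ by (5). For fixed $A\ge0$, (1) gives
$$\mathbb E(\operatorname{Tr}A\gamma)^2\le\operatorname{Tr}(\rho\hat A^2)\le6\nu\|A\|_F^2+4\nu^2(\operatorname{Tr}A)^2.$$
Taking $A=\gamma_{\rm p}'$ yields $\mathbb E(\operatorname{Tr}\gamma\gamma'_{\rm p})^2\le C(\theta+\theta^2)$. Finally,
$$0\le\operatorname{Tr}\gamma\gamma'\le\operatorname{Tr}\gamma_{\rm w}\gamma'_{\rm w}+\operatorname{Tr}\gamma\gamma'_{\rm p}+\operatorname{Tr}\gamma_{\rm p}\gamma',$$
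and the first term is $\mathbb E[\,|s_{1/4}|^2\,|\,\sigma,\sigma']$. Square and apply Jensen's inequality. ∎

### 4.3 High moments of the wave overlap

Fix an integer $K\ge1$. For $z\in\mathbb C^{2K}$, put $[z]=\max_j|z_j|^{1/j}$. Define the polynomials $P_j$ that convert moments to cumulants by
$$\log\Big(1+\sum_{j\le2K} z_j\zeta^j/j!\Big)=\sum_{j\ge1}P_j(z)\,\zeta^j/j!.$$

**Lemma 3.** *For all $z,w\in\mathbb C^{2K}$, $j\le2K$ and $\alpha>0$,*
$$[z]\le C_K\sum_{l=K+1}^{2K}\big(|z_l|^{1/l}+|P_l(z)|^{1/l}\big),\tag{6}$$
$$|P_j(w)-P_j(z)|^{1/j}\le\alpha[z]+C_{K,\alpha}[w-z].\tag{7}$$

*Proof.* Both sides of (6) are continuous and homogeneous of degree one under $z_l\mapsto t^lz_l$. By compactness, it suffices to show that the right side vanishes only at $z=0$.

If it vanishes, then $1+\sum z_l\zeta^l/l!=\prod_{i\le K}(1-\omega_i\zeta)$ for some $\omega_i\in\mathbb C$, and $\sum_i\omega_i^l=0$ for $K<l\le2K$. The multiplicities of the distinct nonzero $\omega_i$ then solve a homogeneous Vandermonde system of full column rank. So all $\omega_i$ vanish, and $z=0$.

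For (7), expand $P_j(w)-P_j(z)$ in the coordinates of $z$ and $w-z$. Each monomial has weight $j$ and contains a coordinate of $w-z$. The difference is thus at most $C_K[w-z]([z]+[w-z])^{j-1}$ in modulus. Young's inequality finishes the proof. ∎

**Proposition 1.** *Let $M_p=\|s_{1/2}\|_p$. For all $p\ge1$ and $\eta>0$,*
$$M_p\le C_{p,\eta}(\sqrt\theta+n^\eta).$$

*Proof.* We first show that, for every $K$,
$$M_{2K}\le C_K\big(1+\sqrt\theta+n^{1/K}\sqrt{M_{4K}}\big).\tag{8}$$
Let $x=b'_{1/2}$ and $z_j(t)=\langle x^{\otimes j},B_j(t)\rangle$ for $j\le2K$. Given $x$, these are martingales. By (4) and the chain rule,
$$\mathbb E|z_j(t)|^2\le C_j\theta^j,\qquad P_j(z(t))=\langle x^{\otimes j},\kappa_j(t)\rangle.\tag{9}$$

**A time window with little change.** The function
$$\Phi(t)=1+\sum_{j\le K}\mathbb E|z_j(t)|^{2K/j}$$
is nondecreasing, and is at most $C_Kn^{2K}$ by (4). Let $\beta>0$ be a constant to be chosen. By the pigeonhole principle, $[1/2,3/4]$ contains an interval $[t,t+\lambda]$ with $\lambda\ge c_{K,\beta}/\log n$ and $\Phi(t+\lambda)\le(1+\beta)\Phi(t)$.

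Write $z=z(t)$, $w=z(t+\lambda)$ and $U=\|[z]\|_{2K}$. Since $z_1$ is a martingale, $M_{2K}\le U$. For $q\ge2$, uniform convexity gives
$$|w_j|^q\ge|z_j|^q+q|z_j|^{q-2}\operatorname{Re}\bar z_j(w_j-z_j)+c_q|w_j-z_j|^q,$$
and the middle term has mean zero. Use this with $q=2K/j$ for $j\le K$, and use (9) for $j>K$. We obtain
$$\big\|[w-z]\big\|_{2K}\le C_K\beta^{1/(2K)}(1+U)+C_K\sqrt\theta.\tag{10}$$

**Bounding the high cumulants.** Let $K<j\le2K$ and $\tilde\kappa_j=\mathbb E[\kappa_j(t+\lambda)|\mathcal F_t]$. This tensor is independent of $x$, and $x$ has the law of $b_{1/2}$. So (2) and (5) give
$$\mathbb E|\langle x^{\otimes j},\tilde\kappa_j\rangle|^2\le M_{2j}^j\cdot C_jm\lambda^{-j}.$$
By (9), $\langle x^{\otimes j},\tilde\kappa_j\rangle=\mathbb E[P_j(w)|\mathcal F_t,x]$. Since $1\le2K/j\le2$, conditional expectation is a contraction in $L^{2K/j}$, and this norm is at most the $L^2$ norm. Applying (7), we get
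$$\big\||P_j(z)|^{1/j}\big\|_{2K}\le C_K\,n^{1/(2K)}\sqrt{M_{4K}/\lambda}+\alpha U+C_{K,\alpha}\big\|[w-z]\big\|_{2K}.\tag{11}$$

Take $L^{2K}$ norms in (6) and insert (9), (10) and (11). Choose first $\alpha$ and then $\beta$, depending only on $K$, so that the total coefficient of $U$ on the right is at most $1/2$. Absorbing that term, and using $\sqrt{\log n}\le C_Kn^{1/(2K)}$, proves (8).

**Iteration.** Put $A=1+\sqrt\theta+n^{2/K}$. For every $L\ge K$, (8) implies
$$M_{2L}/A\le C_L\big(1+\sqrt{M_{4L}/A}\big).$$
Apply this for $L=K,2K,\dots,2^{i-1}K$, and finish with the bound $M_p\le C_pn$ from (4). This gives $M_{2K}\le C_{K,i}\,A\,n^{2^{-i}}$. As $K$ and $i$ are arbitrary, $M_p\le C_{p,\eta}n^{\eta}(1+\sqrt\theta)$ for all $p$ and $\eta$.

Substitute this in the right side of (8). The arithmetic–geometric mean inequality then gives $M_{2K}\le C_{K,\eta}(\sqrt\theta+n^{2/K+\eta})$, which proves the proposition. ∎

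### 4.4 Removing the loss for dilute light

**Proposition 2.** *If $\theta\le n^{-\eta}$, then $\mathbb E|s_{1/4}|^4\le C_\eta\theta$.*

*Proof.* Fix $t\le1/2$ and omit it from the notation. We have $\kappa_2=B_2-b\otimes b$. Regard $\kappa_2$ as a symmetric matrix, and put $g=\kappa_2\overline{b'}$ and $\tilde g=\kappa_2'\bar b$. Expanding $\langle\tilde g,g\rangle=\langle b'\otimes\kappa_2',\kappa_2\otimes b\rangle$ gives
$$\langle\tilde g,g\rangle=s^3-s\langle b'^{\otimes2},B_2\rangle-s\langle B_2',b^{\otimes2}\rangle+\langle b'\otimes B_2',B_2\otimes b\rangle.\tag{12}$$

Let $Z$ be any of $\langle b'^{\otimes2},B_2\rangle$, $\langle B_2',b^{\otimes2}\rangle$ and $\langle B_2',B_2\rangle$. By (4), $\mathbb E|Z|^2\le C\theta^2$ and $\|sZ\|_4\le Cn^3$. By Proposition 1, the probability that $|s|^2>n^\eta$ decays faster than any power of $n$. Hence
$$\mathbb E|sZ|^2\le Cn^\eta\theta^2+C_\eta/n\le C_\eta\theta.$$
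By the first inequality in (2), the last term of (12) has second moment at most $\mathbb E|s\langle B_2',B_2\rangle|^2$. Thus $\|s^3-\langle\tilde g,g\rangle\|_2^2\le C_\eta\theta$. Multiplying the bound $|s|^3\le|g||\tilde g|+|s^3-\langle\tilde g,g\rangle|$ by $|s|^3$ and using Young's inequality, we find
$$\mathbb E|s|^6\le\mathbb E\big[|s|^3(|g|^2+|\tilde g|^2)\big]+C_\eta\theta.\tag{13}$$

Let $W$ be the Brownian part of $Y$. Since $b_t$ is a martingale, Itô's formula gives $db=H\,dW+\kappa_2\,d\bar W$. The quadratic variation of $s$ therefore grows at rate at least $|g|^2+|\tilde g|^2$. The Hessian of $|s|^5$ on $\mathbb R^2$ is at least $5|s|^3I$. So the expectation on the right of (13) is at most $\frac d{dt}\mathbb E|s_t|^5$.

Put $u(t)=\mathbb E|s_t|^5/\theta$, a finite nondecreasing function. Hölder's inequality gives $\mathbb E|s|^5\le(C\theta)^{1/4}(\mathbb E|s|^6)^{3/4}$, and hence
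$$u^{4/3}\le C_\eta(\dot u+1)\qquad\text{on }[1/4,1/2].$$
Either $u(1/4)^{4/3}\le2C_\eta$, or $\frac d{dt}u^{-1/3}\le-1/(6C_\eta)$ on this whole interval. In the second case $u(1/4)^{-1/3}\ge1/(24C_\eta)$. In both cases $u(1/4)$ is bounded in terms of $\eta$. The claim follows from $|s|^4\le|s|^2+|s|^5$. ∎

### 4.5 Putting everything together

*Proof of Theorem 4.* By Lemma 2 it suffices to bound $\mathbb E|s_{1/4}|^4$. Note that $\|s_{1/4}\|_p\le M_p$. If $\theta\le n^{-\eta}$, use Proposition 2. If $\theta\ge n^\eta$, Proposition 1 gives $M_4^4\le C_\eta\theta^2$.

For general $\theta$, put $T=n^{\eta/2}(1+\sqrt\theta)$. Then for $p\ge4$,
$$\mathbb E|s_{1/4}|^4\le CT^2\theta+T^4(M_p/T)^p.$$
Proposition 1 gives $M_p/T\le C_{p,\eta}n^{-\eta/4}$. For $p$ large in terms of $\eta$, the last term is at most $C_\eta/n\le C_\eta\theta$. ∎

## 5 Lower bounds for certification

### 5.1 The hard family

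Put $r=\nu/(1+\nu)$, and let $\rho_X$ be the passive state with fugacity matrix $\mathsf R=r(I+X)$. Thus $\rho_0=\tau$. For $0<\delta\le1/12$, put $\xi=\delta/\sqrt m$ and
$$\mathcal B=\{X=X^\dagger:\|X\|_{\rm op}\le3\xi\}.$$
On $\mathcal B$ we have $\|X\|_{\rm op}\le1/4$, so $\mathsf R\le\frac58I$ and $\gamma(\rho_X)\le2\nu I$.

**Lemma 4.** *If $\delta$ is below a universal constant, $X\in\mathcal B$ and $\|X\|_F^2\ge n\xi^2/2$, then $D_{\rm tr}(\rho_X,\tau)\ge c\delta$.*

*Proof.* Work in the eigenbasis of $X$, with eigenvalues $x_j$, and put $\varphi_j=x_j/(3\delta)$. Then $|\varphi_j|\le1$ and $\nu\sum\varphi_j^2\asymp1$. In a product of thermal states with occupations $\nu_j$, the unitary $\exp(i\sum\varphi_ja_j^\dagger a_j)$ has expectation
$$\chi=\prod_j\big(1+\nu_j(1-e^{i\varphi_j})\big)^{-1},\qquad \frac{\partial\arg\chi}{\partial\nu_j}=\frac{\sin\varphi_j}{|1+\nu_j(1-e^{i\varphi_j})|^2}.$$
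For $\tau$, we have $|\chi|^2\ge\prod_j(1+2\nu\varphi_j^2)^{-1}\ge c$. Passing to $\rho_X$ changes $\nu_j$ by $\nu x_j$ times a factor between two positive constants. The argument of $\chi$ therefore changes by an amount of order $\nu\sum x_j\varphi_j\asymp\delta$. For small $\delta$, the two expectations differ by at least $c\delta$. ∎

Fix $\delta=C\varepsilon$ so that these states are $\varepsilon$-far from $\tau$. Let $f(X)$ be the acceptance probability of a successful tester on $\rho_X$. It is a smooth function of $X$. Let $\Delta$ be the Laplacian for the Frobenius inner product.

Run a standard Brownian motion in the Hermitian matrices from $0$, and stop it at time $\xi^2/n$ or on leaving $\mathcal B$. At time $\xi^2/n$, the unstopped motion is a GUE matrix. With probability $1-o(1)$, it has operator norm $(2+o(1))\xi$ and squared Frobenius norm $(1+o(1))n\xi^2$. By Lévy's maximal inequality, early stopping also has probability $o(1)$.

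The stopped motion thus satisfies the hypotheses of Lemma 4 with probability $1-o(1)$. So the mean of $f$ drops by at least $1/4$, and Dynkin's formula gives
$$\sup_{\mathcal B}|\Delta f|\ge\frac{n}{2\xi^2}\ge c\,\frac{n^2\nu}{\varepsilon^2}.\tag{14}$$

### 5.2 Derivatives of one copy

**Lemma 5.** *Let $X\in\mathcal B$, $\rho=\rho_X$ and $J=(I+X)^{-1}$. For Hermitian $E$, let $L_E=\hat A-\operatorname{Tr}(\rho\hat A)$, where $A=J^{1/2}EJ^{1/2}$. Then*
$$\partial_E\rho=\rho^{1/2}L_E\rho^{1/2},\qquad\Delta\rho=\rho^{1/2}O\rho^{1/2},$$
*where $O$ is Hermitian, $\operatorname{Tr}\rho O=0$ and $\operatorname{Tr}\rho O^2\le Cm^3$.*

*Proof.* The first identity is the product rule for $(I+X)^{\otimes k}$, with the scalar fixed by normalization.

For an orthonormal Hermitian basis $(E_a)$, the sum $\sum_aE_a\otimes E_a$ is the swap operator, which acts trivially on symmetric tensors. On $\mathrm{Sym}^k(\mathbb C^n)$ we therefore have
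$$\Delta(I+X)^{\otimes k}=\sum_{i\ne j}J^{(i)}J^{(j)}(I+X)^{\otimes k}.$$
Including the derivatives of $\det(I-\mathsf R)$ gives
$$O=(\hat J)^2-\hat V+\text{constant},\qquad V=J^2+2rJ(I-\mathsf R)^{-1}.$$
This operator commutes with $\rho$, and it has mean zero by normalization.

In the eigenbasis of $X$, both $\hat J$ and $\hat V$ are sums of independent geometric variables with bounded weights. Their means and variances are $O(m)$, and their fourth central moments are $O(m^2)$. Hence $\operatorname{Var}_\rho O\le Cm^3$. ∎

Every $\rho_X$ commutes with $\hat n$. We may therefore assume that each single-copy POVM first measures $\hat n$ and records the result. On each photon-number sector, the POVM has a density $\Pi_o$ with respect to its trace measure. Put
$$p(o)=\operatorname{Tr}(\Pi_o\rho),\qquad\sigma_o=\rho^{1/2}\Pi_o\rho^{1/2}/p(o).$$
For $o\sim p$, the random state $\sigma_o$ satisfies the hypotheses of Theorem 4. By Lemma 5,
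$$\ell:=\nabla\log p=J^{1/2}\big(\gamma(\sigma_o)-\gamma(\rho)\big)J^{1/2},\qquad q:=\frac{\Delta p}{p}=\operatorname{Tr}(\sigma_oO).$$
Both have mean zero, and $\mathbb Eq^2\le Cm^3$. The Fisher matrix $F=\operatorname{Cov}(\ell)$ satisfies
$$\|F\|_{\rm op}\le C\nu,\qquad\operatorname{Tr}F\le Cm^2,\qquad\|F\|_F^2\le C\Lambda(\theta+\theta^2).\tag{15}$$
The first bound follows from $\mathbb E(\operatorname{Tr}\sigma_oL_E)^2\le\operatorname{Tr}\rho L_E^2$ and (1). The second holds because $\|\gamma(\sigma_o)\|_F$ is at most the photon number. For the third, the covariance of $\gamma(\sigma_o)$ is dominated by its second-moment matrix, whose squared Frobenius norm is the quantity bounded in Theorem 4.

### 5.3 Putting everything together

*Proof of the lower bounds in Theorems 1–3.* We claim that, on $\mathcal B$, a tester using $N$ copies satisfies
$$|\Delta f|^2\le C(Nm^3+N^2Q),\qquad Q=\begin{cases}\nu m^2&\text{adaptive},\\ \Lambda(\theta+\theta^2)&\text{non-adaptive},\\ n^2\nu^2&\text{entangled}.\end{cases}\tag{16}$$

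For a single-copy tester, fix the random seed and let $P=\prod_tp_t$ be the density of the transcript. With $\ell_{<t}=\sum_{u<t}\ell_u$,
$$\frac{\Delta P}{P}=\sum_t\big(q_t+2\langle\ell_t,\ell_{<t}\rangle\big).$$
The summands are martingale differences. Writing $F_t$ for the Fisher matrix of round $t$ given the past,
$$|\Delta f|^2\le\mathbb E(\Delta P/P)^2\le CNm^3+8\sum_t\mathbb E\langle\ell_{<t},F_t\ell_{<t}\rangle.$$
For an adaptive tester, (15) bounds each term of the last sum by $C\nu\,\mathbb E|\ell_{<t}|^2\le CN\nu m^2$. For a non-adaptive tester the $F_t$ are deterministic, and the term equals $\sum_{u<t}\operatorname{Tr}F_uF_t\le CN\Lambda(\theta+\theta^2)$. Averaging over the seed preserves these bounds.

For an entangled tester, Lemma 5 gives $\Delta(\rho^{\otimes N})=(\rho^{\otimes N})^{1/2}Z(\rho^{\otimes N})^{1/2}$, where
$$Z=\sum_tO^{(t)}+2\sum_{u<t}\sum_aL_{E_a}^{(u)}L_{E_a}^{(t)}.$$
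All factors are centered, so terms on different sets of copies are uncorrelated. Hence
$$|\Delta f|^2\le\operatorname{Tr}(\rho^{\otimes N}Z^2)\le CNm^3+2N^2\|\mathsf G\|_F^2,\qquad \mathsf G_{ab}=\operatorname{Tr}(\rho L_{E_a}L_{E_b}).$$
The matrix $\mathsf G$ has size $n^2$, and $0\le \mathsf G\le2\operatorname{Re}\mathsf G\le C\nu I$ by (1). This proves (16).

Comparing (14) and (16),
$$N\ge c\min\Big\{\frac{n}{\nu\varepsilon^4},\ \frac{n^2\nu}{\varepsilon^2\sqrt Q}\Big\}.$$
In the three models, the second entry is of order $n/(\sqrt\nu\varepsilon^2)$, $N_*/\sqrt\Lambda$ and $n/\varepsilon^2$, respectively. The first entry is at least of the same order in each case. ∎

## 6 Matching upper bounds

Each tester below uses a statistic $T$ with mean $d^2$ to distinguish $d=0$ from $d\ge d_0$. By Chebyshev's inequality, the threshold $d_0^2/2$ errs with probability at most $0.01$ provided that
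$$\operatorname{Var}T\le\max\{d,d_0\}^4/400.\tag{17}$$
Suppose that $A,A'$ are independent unbiased estimators of a vector $D$, each with covariance $V/N$. Then $T=\langle A,A'\rangle$ has mean $|D|^2$, and
$$\operatorname{Var}T=2\langle D,VD\rangle/N+\|V\|_F^2/N^2.\tag{18}$$
Below, $C_1$ is a sufficiently large constant.

### 6.1 Reduce certification to the occupation matrix

Let $\delta=c_0\varepsilon$ for a small constant $c_0$. Every tester first spends $O(n/\varepsilon^2)$ heterodyne samples to check that
$$|\mu|\le\delta,\qquad\|\Sigma-(\tfrac12+\nu)I\|_F\le\delta.\tag{19}$$
This is a classical test; compare [CM13]. Differences of pairs of outcomes, divided by $\sqrt{2(1+\nu)}$, are centered Gaussian vectors with some covariance $I+D$. Put $d=\|D\|_F$. For their empirical covariance,
$$\langle D,VD\rangle\le2(1+d)^2d^2,\qquad\|V\|_F^2\le C(n^2+d^4).$$
So (17) holds with $d_0=\delta/2$ and $N=C_1n/\delta^2$. If the covariance condition in (19) holds, the sample mean estimates $\mu$ to within $\delta/3$ with probability $0.99$.

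With probability at least $0.98$, this check passes $\tau$, and with the same probability it rejects any state violating (19). We may therefore assume (19).

**Lemma 6.** *Assume (19), and put $\gamma=\gamma(\rho)$ and $D=\gamma-\nu I$.*

1. *For Hermitian $A$, $\operatorname{Var}_\rho(\hat A)\le C\operatorname{Tr}(\gamma A^2)$.*
2. *If $D_{\rm tr}(\rho,\tau)\ge\varepsilon$, then $\|D\|_F^2\ge\nu\varepsilon^2/2$.*

*Proof.* Let $\alpha=\langle a\rangle$, $\gamma_0=\gamma-\alpha\alpha^\dagger$ and $S_{ij}=\langle a_ia_j\rangle-\alpha_i\alpha_j$. Wick's theorem and the boundedness of $\Sigma$ give
$$\operatorname{Var}_\rho(\hat A)\le C|A\alpha|^2+\operatorname{Tr}[A\gamma_0A(I+\gamma_0)]+\|AS\|_F^2.$$
Cauchy–Schwarz for the centered annihilation operators gives $SS^\dagger\le(1+\|\gamma_0\|_{\rm op})\gamma_0$. This proves the first claim.

For the second, we remove the squeezing by a small Gaussian unitary, as in [Rub26a]. Let $\rho_1$ be the passive state with occupation matrix $\gamma$. Its covariance matrix $\Sigma_1\ge I/2$ is the part of $\Sigma+\mu\mu^T$ that commutes with the symplectic form $\Omega$. The remainder $E$ anticommutes with $\Omega$, and $\|E\|_F\le2\delta$.

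The unique solution of $K\Sigma_1+\Sigma_1K=E$ is symmetric, anticommutes with $\Omega$, and satisfies $\|K\|_F\le2\delta$. Thus $e^K$ is symplectic. Its quadratic generator has variance $O(\delta^2)$ in $\rho_1$, by Wick's theorem. By the Mandelstam–Tamm inequality applied to a purification, the centered Gaussian state with covariance $\Sigma_2=e^K\Sigma_1e^K$ is within trace distance $C\delta$ of $\rho_1$. Expanding the exponentials gives $\|\Sigma_2-\Sigma\|_{\rm tr}\le C\delta^2$.

We now use the following bound from [BMM+25]: Gaussian states whose covariance matrices have operator norm at most a constant satisfy
$$D_{\rm tr}\big(\rho(\mu,\Sigma),\rho(\mu_2,\Sigma_2)\big)\le C\big(\|\Sigma-\Sigma_2\|_{\rm tr}+|\mu-\mu_2|\big).$$
It follows that $D_{\rm tr}(\rho,\rho_1)\le C\delta\le\varepsilon/2$ when $c_0$ is small.

Finally, $\rho_1$ and $\tau$ commute. The relative entropy of a geometric law of mean $\nu_j$ from one of mean $\nu$ is at most $(\nu_j-\nu)^2/\nu$. Pinsker's inequality gives $\varepsilon^2/4\le D_{\rm tr}(\rho_1,\tau)^2\le\|D\|_F^2/(2\nu)$. ∎

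### 6.2 Testers and their sample complexity

Unless stated otherwise, $D=\gamma-\nu I$, $d=\|D\|_F$ and $d_0^2=\nu\varepsilon^2/2$. From $N$ heterodyne outcomes, form
$$A=\frac1N\sum_{t}y_ty_t^\dagger-(1+\nu)I.$$
Then $\mathbb EA=D$. The outcomes are Gaussian with bounded mean and covariance, so $\operatorname{Var}(\operatorname{Tr}EA)\le C\|E\|_F^2/N$ for every Hermitian $E$. In particular, $\mathbb E(A-D)^2\le(Cn/N)I$.

*Proof of the upper bound in Theorem 1.* Compute $A$. On $N$ fresh copies, measure $\hat A$ by counting photons in the eigenbasis of $A$. Let $T$ be the average outcome minus $\nu\operatorname{Tr}A$. Then $\mathbb E[T|A]=\operatorname{Tr}AD$, so $\mathbb ET=d^2$.

We have $\operatorname{Tr}\gamma\le n\nu+\sqrt n\,d\le2n\nu+d^2/\nu$. The law of total variance and Lemma 6 give
$$\operatorname{Var}T\le\frac{Cd^2}N+\frac CN\,\mathbb E\operatorname{Tr}(\gamma A^2)\le C\Big(\frac{d^2}N+\frac{nd^2}{\nu N^2}+\frac{n^2\nu}{N^2}\Big).$$
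Since $n\nu\ge1$, the choice $N=C_1n/(\sqrt\nu\varepsilon^2)$ ensures (17). ∎

*Proof of the upper bound in Theorem 2.* For heterodyne detection alone, apply (18) to two independent copies of $A$. The variance is at most $C(d^2/N+n^2/N^2)$, so $N=C_1n/(\nu\varepsilon^2)$ suffices.

For photon counting alone, draw one Haar-random basis and use it on every copy. Let $u\in\mathbb R^n$ be the diagonal of $D$ in this basis. Each $u_j$ has the law of $G^\dagger DG/|G|^2$, with $G$ a standard complex Gaussian vector, and $\mathbb E(G^\dagger DG)^2\ge\|D\|_F^2$.

The Carbery–Wright inequality [CW01] states that a nonzero real quadratic polynomial $Z$ in Gaussian variables satisfies $\Pr(|Z|\le t\|Z\|_2)\le C\sqrt t$. Hence $|u_j|\ge c\|D\|_F/n$ with probability at least $0.995$. By Markov's inequality, this holds for half of the indices with probability at least $0.99$.

It therefore suffices to distinguish $d:=|u|=0$ from $d\ge d_0$, where now $d_0^2=c\nu\varepsilon^2/n$. The vector of counts, minus $\nu$ in each entry, is unbiased for $u$. By Lemma 6, its covariance is at most $C\operatorname{diag}(\nu+u_j)$. Then (18) gives
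$$\operatorname{Var}T\le C\Big(\frac{\nu d^2+d^3}N+\frac{n\nu^2+d^2}{N^2}\Big).$$
Since $d_0\ge c\varepsilon/n$, the choice $N=C_1n^{3/2}/\varepsilon^2$ ensures (17). ∎

*Proof of the upper bound in Theorem 3.* Let $(E_a)$ be an orthonormal Hermitian basis. Let $Z_a$ be the average of $\hat E_a-\nu\operatorname{Tr}E_a$ over $N$ copies. Measure $T=\sum_aZ_a\otimes Z_a$ on $2N$ copies. Its mean is $d^2=\|D\|_F^2$. Its variance is at most the right side of (18), with
$$V_{ab}=\langle\hat E_a\hat E_b\rangle-\langle\hat E_a\rangle\langle\hat E_b\rangle.$$
We have $0\le V\le2\operatorname{Re}V$. By Lemma 6, $\operatorname{Re}V$ is dominated by the quadratic form $E\mapsto C\operatorname{Tr}(\gamma E^2)$. Thus $\|V\|_F^2\le Cn\|\gamma\|_F^2$, and
$$\operatorname{Var}T\le C\Big(\frac{\nu d^2+d^3}N+\frac{n^2\nu^2+nd^2}{N^2}\Big).$$
The choice $N=C_1n/\varepsilon^2$ ensures (17). ∎
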